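# On the Policy Complexity of Inverse Reinforcement Learning: A Trichotomy in the Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Doshi-Velez and Hsu observed that inverse reinforcement learning (IRL) often generalizes better with a short planning horizon, and attributed this to the complexity of the induced policy class. We determine that complexity, up to constant factors, for every translation-invariant dynamics with bounded steps on an integer lattice. With $d$ reward features, horizon $H$ and $N$ demonstrated state-action pairs, the minimax probability of choosing a wrong action is $\Theta(\min\{1,d\kappa(H)/N\})$. Only three laws occur: $\kappa(H)$ has order $1$ if actions do not affect motion, $\log^2H$ if motion is deterministic, and $H$ in every other case. Any amount of randomness therefore moves a controlled system from the second law to the third. We also construct problems on which a one-step learner beats every learner that plans with the expert's true horizon. Finally, discounting cannot replace a short horizon: in the noisy gridworld, two features give unbounded complexity at every positive discount factor.

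## 1 Introduction

Inverse reinforcement learning [1] fits a reward to demonstrations and then acts by planning with that reward. Its hypothesis class is thus a set of optimal policies. The reward may have few parameters, but the planner is a deep nonlinear function of them, and its depth is the horizon.

Xu, Doshi-Velez and Hsu [2] found that a horizon shorter than the expert's often reduces the number of states at which the learned action is wrong. They proposed that longer horizons induce richer policy classes, which overfit. Their complexity measure counts the policies that are optimal for some tabular reward with a unique best immediate action at each state. This count cannot detect the effect. Every deterministic policy $\pi$ is optimal, at every horizon and discount factor, for the reward $\mathbf 1\{a=\pi(s)\}$. The question becomes meaningful once the reward class is restricted: *with $d$ reward features, how much data does each further step of planning cost?*

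We answer it for all lattice dynamics, a family that contains the usual gridworlds without walls. The answer depends on only two facts about the dynamics: whether actions affect motion, and whether motion is random. Deterministic planning costs a factor of order $\log^2H$ in data, and stochastic planning costs a factor of order $H$.

The main difficulty is the last lower bound. We may not design the transitions, as hardness constructions normally do. They are given, and the noise may be arbitrarily weak or strong. We show that rewards alone can always make the Bellman recursion fold a one-parameter family of value functions over itself. Repeating the fold exposes a new bit of the reward parameter every constant number of steps.

The analysis confirms the central proposal of [2] in a worst-case sense. It also shows that the horizon and the discount factor, which that work treats interchangeably, act differently on complexity.

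## 2 Related works

**Effective Horizon of Imitation Learning.** Jiang et al. [3] introduced the view of the horizon as a complexity parameter, for planning with a known reward and an estimated model. Xu et al. [2] brought it to IRL, building on feasible reward sets [4]. Receding-horizon policies of the kind studied here appear in [5]. Other sample complexity results concern different targets: recovering rewards in tabular problems [6], matching the expert's value [7, 8], or fitting an entropy-regularized expert [9]. Bounds for behavior cloning [10] take the complexity of the policy class as given. To our knowledge, its dependence on the horizon has not been determined for linear rewards.

**Theoretical Analysis of Parametric Planning.** Deterministic planning with a parametric reward is a parametric shortest path problem. With one parameter, a graph on $n$ vertices has $n^{\Theta(\log n)}$ optimal paths in the worst case [11, 12, 13], even if it is planar [14]. Chillara, Gajjar and Raja treat several parameters (see the account in [15]). Our deterministic bounds adapt Gusfield's halving argument and the recursive constructions of [12, 13, 14]. We claim no novelty for quasi-polynomial path counts. What we need in addition is shattering, on every deterministic lattice.

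Exponentially many solutions occur in specially designed parametric linear programs [16]. Folding and bit extraction are standard in the theory of deep networks [17, 18], where the weights are free to choose. Our main technical contribution is that every stochastic lattice dynamics already contains a fold. The proof borrows rank-one limits from the theory of matrix products [19] and path stretching from topological horseshoes [20].

## 3 Problem formulation

We consider a countable state space $S$, a finite ordered action set $A$ with $|A|\ge2$, and known, finitely supported transitions $P$. The features are bounded maps $\phi_t:S\times A\to\mathbb R^d$ for $t=1,\dots,H$. They are *stationary* if they do not depend on $t$. For $\theta\in\mathbb R^d$ and a discount factor $\gamma\in(0,1]$, let $V_{H+1}=0$ and

$$Q_t(s,a)=\theta\cdot\phi_t(s,a)+\gamma\,(PV_{t+1})(s,a),\qquad V_t(s)=\max_aQ_t(s,a).$$

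The policy $\pi_{\theta,H}(s)$ is the first maximizer of $Q_1(s,\cdot)$. A shorter horizon $h$ uses $\phi_1,\dots,\phi_h$. Unless stationarity is required, we absorb $\gamma^{t-1}$ into $\phi_t$ and take $\gamma=1$. We write $\log$ for $\log_2$.

**Definition 3.1 (Policy Class and Capacity).** Let $\Pi_H=\{\pi_{\theta,H}:\theta\in\mathbb R^d\}$. A set $X\subset S$ is *shattered* if, for some actions $a\ne b$, every map $X\to\{a,b\}$ is the restriction of a policy in $\Pi_H$. The *capacity* $D(d,H)$ is the largest size of a shattered set, over all choices of $d$ features. The *growth function* $\Gamma(N)$ is the largest number of restrictions of $\Pi_H$ to $N$ states.

The learner sees $N$ independent state-action pairs. Its error is $\operatorname{err}(\pi)=\Pr[\pi(s)\ne a]$ on a fresh pair, the population form of the error count in [2]. In a *problem* $(\theta,\rho)$, the state has law $\rho$ and the action is $\pi_{\theta,H}(s)$. The minimax error is

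$$\mathcal E(d,H,N)=\sup_\phi\ \inf_{\hat\pi}\ \sup_{\theta,\rho}\ \mathbb E\operatorname{err}(\hat\pi).$$

The infimum ranges over all learners, whether or not they use a reward.

**Definition 3.2 (Lattice Dynamics).** Here $S=\mathbb Z^k$ with $k\geq 1$, and $P(s+z\mid s,a)=\mu_a(z)$ for finitely supported laws $\mu_a$. There are three types.

| Type | Condition | $\kappa(H)$ |
|---|---|---|
| uncontrolled | all $\mu_a$ are equal | $1$ |
| deterministic | the $\mu_a$ are point masses, not all equal | $\log^2(2H)$ |
| stochastic | every other case | $H$ |

## 4 Analysis

### 4.1 Overview

**Theorem 4.1 (Trichotomy).** *For every lattice dynamics there are constants $c,C>0$ such that, for all $d\ge2$, $H\ge1$, $N\ge1$ and $\gamma\in(0,1]$:*

1. $c\,d\kappa(H)\le D(d,H)\le C\,d\kappa(H)$.
2. $c\min\{1,d\kappa(H)/N\}\le\mathcal E(d,H,N)\le C\min\{1,d\kappa(H)/N\}$.
3. *Let $N\ge d$, and take any features and any law of state-action pairs. With probability at least $1-\delta$, every $\hat\pi\in\Pi_H$ that minimizes the training error satisfies*

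$$\operatorname{err}(\hat\pi)\le2\inf_{\pi\in\Pi_H}\operatorname{err}(\pi)+C\,\frac{d\kappa(H)+d\ln(eN/d)+\ln(1/\delta)}{N}.$$

Claim 3 splits the error into approximation and estimation terms, as sought in [2]. Claim 2 shows that no algorithm improves the dependence of the second term on the horizon. At a fixed small target error, $N$ demonstrations support a horizon of $2^{\Theta(\sqrt{N/d})}$ under deterministic motion, but only $\Theta(N/d)$ under stochastic motion.

Section 4.2 bounds the growth function for arbitrary dynamics. Section 4.3 reduces the lower bounds to one reward parameter and treats the deterministic case. Section 4.4 treats the stochastic case, and Section 4.5 combines the results. Deferred proofs are in the appendices.

### 4.2 Upper Bounds on Policy Class Complexity

A *convex labelling* is a map on $\mathbb R^d$ with finitely many values and convex level sets. The next lemma uses the lexicographic argument from the proof of the fractional Helly theorem [21, Section 8.1].

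**Lemma 4.2.** *Consider $m\ge d$ convex labellings. If every $d$ of them take at most $n$ joint values, then all $m$ take at most $\binom mdn$ joint values.*

Intuitively, we need to follow only $d$ states at a time through the Bellman recursion. This avoids a logarithm of the number of states at each step.

**Theorem 4.3.** *Consider any dynamics. Suppose that, for each $j\le\ell$, at most $B(\ell)$ states are reachable from any one state in exactly $j$ steps. For $N\ge d$,*

$$\Gamma(N)\le(eN/d)^d\,\big(e|A|B(1)\big)^{dH}.$$

*If the transitions are deterministic, then also*

$$\Gamma(N)\le(eN/d)^d\,\big(|A|B(H)\big)^d\prod_{j=0}^{\lceil\log H\rceil-1}\big(4B(2^j)\big)^d.$$

A deterministic plan splits at its midpoint, which explains why the second bound has only logarithmically many factors. Both results are proved in Appendix A.

### 4.3 Lower Bound for Deterministic Dynamics

Fix two actions $a,b$ and allow only these. A *probe* is a start state together with stage rewards $r^0_t+\lambda r^1_t$, where $\lambda$ is a scalar. Its *length* is its number of stages. We call $m$ probes *independent* if, for every $\sigma\in\{a,b\}^m$, some single $\lambda$ makes $\sigma_i$ the unique optimal first action in probe $i$ for all $i$.

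**Lemma 4.4.** *For lattice dynamics, $D(d,H)\ge d$. If there are $m$ independent probes of length at most $H$, then $D(d,H)\ge(d-1)m$.*

**Lemma 4.5.** *For every $m\ge1$, every deterministic lattice dynamics has $m^2$ independent probes of length at most $4^m$.*

The slope of the value function serves as a register. The planner uses it to read $m$ digits of $\lambda$ in base $2^m$, and each further digit roughly doubles the time needed. The proofs are in Appendices B.1 and B.2.

### 4.4 Lower Bound for Stochastic Dynamics

We first give a criterion that applies to any finite state set $X$ with two actions $a,b$. Decisions depend on values only up to an additive constant, so we work in $W=\mathbb R^X/\mathbb R\mathbf 1$.

Each rule $X\to\{a,b\}$ has a transition matrix, which acts on $W$. Let $M$ be the matrix of the rule that always takes $a$, and $M_x$ that of the rule that takes $b$ only at $x$. Let $\mathcal G$ be the closure of the set of positive multiples of finite products of rule matrices, viewed as maps on $W$. It is closed under composition.

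We say that the dynamics has a *fold* if $\mathcal G$ contains a rank-one map $u\mapsto w(u)v$ such that, for some $x$,

$$w(Mv)\,w(M_xv)<0. \tag{1}$$

**Lemma 4.6.** *If the dynamics has a fold, there is a constant $L_0$ such that, for every $m\ge1$, it has $m$ independent probes of length at most $L_0m$.*

Intuitively, a run of forced actions compresses the value function to one coordinate. By (1), a single free decision then makes the new coordinate a V-shaped function of the old one, up to sign. Each repetition doubles the number of available action patterns.

**Lemma 4.7.** *For every stochastic lattice dynamics there are two actions, a prime $n$ and a homomorphism $\mathbb Z^k\to\mathbb Z_n$ such that the induced dynamics on $\mathbb Z_n$ has a fold.*

Repeating a noisy action suppresses all but one Fourier plane. Single-state deviations act on this plane by maps that stretch and turn it. Stretching supplies the rank-one map, and turning supplies the change of sign. The proofs are in Appendices B.3 and B.4.

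### 4.5 Deriving the Overall Bound

*Proof of Theorem 4.1.* Let $R$ bound the sup norm of a step, so that we may take $B(\ell)=(2R\ell+1)^k$. In the uncontrolled case $\Pi_H=\Pi_1$. In all three cases, Theorem 4.3 therefore gives

$$\ln\Gamma(N)\le d\ln(eN/d)+C_0\,d\kappa(H)\qquad(N\ge d). \tag{2}$$

*Claim 1.* By (2), $\Gamma(N)\ge2^N$ implies $N=O(d\kappa(H))$, which is the upper bound. For deterministic dynamics, Lemmas 4.4 and 4.5 give

$$D\ge\max\{d,\ (d-1)\lfloor\tfrac12\log H\rfloor^2\}.$$

For stochastic dynamics, translate each probe on $\mathbb Z_n$ to start at $0$ and compose its rewards with the homomorphism. This gives a lattice probe with the same action values. Lemmas 4.4, 4.6 and 4.7 then give $D\ge\max\{d,(d-1)\lfloor H/L_0\rfloor\}$. For uncontrolled dynamics, $D\ge d$ suffices.

*Claim 2.* By (2), for each action $a$ the class of indicators $\mathbf 1\{\pi(s)=a\}$ has VC dimension $v=O(d\kappa(H))$. The one-inclusion predictor [22] learns such a class from noiseless labels with expected error at most $2v/(N+1)$. Run it for each action and output an action whose predictor returns $1$, if there is one. A union bound over $A$ gives the upper bound.

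The lower bound is the standard argument of [23]. Take $m=D\ge2$ shattered states. Give mass $p=\min\{1/(m-1),1/(2N)\}$ to each of $m-1$ of them, and the remaining mass to the last. Draw the labels uniformly. A learner errs on an unseen state with probability at least $1/2$, so its expected error is at least

$$\tfrac12(m-1)p(1-p)^N\ge\tfrac1{16}\min\{1,m/N\}. \tag{3}$$

*Claim 3.* Put $\eta=4(\ln\Gamma(2N)+\ln(8/\delta))/N$. By the relative deviation inequalities [24, Theorem 5.1], with probability at least $1-\delta$ the true and training errors $p,\hat p$ of every policy in $\Pi_H$ satisfy $p-\hat p\le\sqrt{p\eta}$ and $\hat p-p\le\sqrt{\hat p\eta}$. Hence $p\le\frac43(\hat p+\eta)$ and $\hat p\le\frac43(p+\eta)$. It follows that $\operatorname{err}(\hat\pi)\le2\operatorname{err}(\pi)+4\eta$ for all $\pi\in\Pi_H$. Now apply (2). ∎

## 5 Consequences for the Effective Horizon

The experiments of [2] raise three further questions. We answer them with theorems, proved in Appendix C.

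- **Q.1** Can a shorter horizon beat the expert's own horizon?
- **Q.2** Does the gap between the laws appear in the gridworld with stationary rewards?
- **Q.3** Does a smaller discount factor limit complexity as a shorter horizon does?

**Q.1 A Shorter Horizon Can Beat Every True-Horizon Learner.**

Call a problem *easy at horizon one* if some policy in $\Pi_1$ has error zero. By Theorem 4.1, with probability at least $1-\delta$ every policy in $\Pi_1$ that fits $N\ge d$ demonstrations then has error $O\big((d\ln(eN/d)+\ln(1/\delta))/N\big)$.

**Theorem 5.1.** *Take any deterministic or stochastic lattice dynamics, $d\ge2$, and $H$ above a constant that depends on the dynamics.*

1. *For every $N$ there are $d$ features and a family of problems with horizon-$H$ experts, all easy at horizon one, such that every learner with output in $\Pi_H$ has expected error at least $c\min\{1,d\kappa(H)/N\}$ on one of them.*
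2. *There are $d+1$ features and a problem, easy at horizon one, in which every wrong action loses value exactly $1$ and the following holds. Whenever $N\le c\,d\kappa(H)$, some policy in $\Pi_H$ fits all demonstrations and has error at least $1/2$.*

Claim 1 covers every way of choosing the reward, including regularized and Bayesian ones. Claim 2 shows that overfitting within the feasible reward set can cost a constant amount of value.

**Q.2 Arbitrarily Small Slip Changes the Law.**

In the *gridworld*, $S=\mathbb Z^2$ and $A=\{-1,0,1\}^2$. With probability $\varepsilon$, the chosen move is replaced by a uniformly random one. The tasks of [2] have nine actions and 10% random motion.

**Theorem 5.2.** *In the gridworld with stationary features, let $d,H\ge2$ and $\gamma\in(0,1]$. With an absolute constant $C$:*

1. *If $\varepsilon=0$, then $(d-1)\lfloor\frac12\log H\rfloor^2\le D(d,H)\le Cd\log^2(2H)$.*
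2. *If $0<\varepsilon<9/10$, then $(d-1)(H-1)\le D(d,H)\le CdH$.*
3. *If $0<\varepsilon<9/10$ and $N\le\varepsilon(d-1)(H-1)/3$, the minimax error is at least $1/4$, even when each demonstration is a full trajectory of the optimal $H$-step plan.*

The bounds in claim 2 do not depend on $\varepsilon$. For large $H$, the capacity is thus discontinuous at zero noise.

**Q.3 Discounting Does Not Limit Capacity.**

**Theorem 5.3.** *In the infinite-horizon gridworld, let $0\le\varepsilon<9/10$ and $\gamma\in(0,1)$. For every $m$, there are two bounded stationary features whose optimal policies shatter $m$ states.*

By (3), the minimax error is then at least $1/16$ for every $N$. Discounting makes distant rewards small, but they can still decide close choices.

## 6 Conclusion

For lattice dynamics, the cost in data of planning $H$ steps ahead is constant, squared logarithmic or linear, and any randomness in a controlled system makes it linear.

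These are worst-case results over features, and the minimax rate concerns action matching. The general theorem uses time-dependent features, and its stochastic lower-bound constant is not explicit. Theorem 5.2 removes both restrictions for the gridworld.

The shattering rewards necessarily have small action gaps. If $\|\theta\|_\infty\le1$ and $\|\phi_t(s,a)\|_1\le1$, two parameters that choose different actions at a state, each with gap $\Delta$, are at least $\Delta/H$ apart. So at most $d\log(1+2H/\Delta)$ states can be shattered with gap $\Delta$. Theorem 5.1(2) shows, however, that a large gap for the true reward does not prevent overfitting.

## References

[1] A. Ng, S. Russell. Algorithms for inverse reinforcement learning. ICML, 2000.

[2] Y. Xu, F. Doshi-Velez, D. Hsu. On the effective horizon of inverse reinforcement learning. AAMAS, 2025. arXiv:2307.06541.

[3] N. Jiang, A. Kulesza, S. Singh, R. Lewis. The dependence of effective planning horizon on model accuracy. AAMAS, 2015.

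[4] A. Metelli, G. Ramponi, A. Concetti, M. Restelli. Provably efficient learning of transferable rewards. ICML, 2021.

[5] J. MacGlashan, M. Littman. Between imitation and intention learning. IJCAI, 2015.

[6] A. Komanduru, J. Honorio. A lower bound for the sample complexity of inverse reinforcement learning. ICML, 2021.

[7] P. Abbeel, A. Ng. Apprenticeship learning via inverse reinforcement learning. ICML, 2004.

[8] N. Joshi, G. Li, S. Bhandari, S. Kasiviswanathan, C. Ma, N. Srebro. Learning to answer from correct demonstrations. arXiv:2510.15464.

[9] A. Schlaginhaufen, M. Kamgarpour. Fast rates for inverse reinforcement learning. arXiv:2605.14599.

[10] D. Foster, A. Block, D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. NeurIPS, 2024.

[11] D. Gusfield. *Sensitivity Analysis for Combinatorial Optimization*. PhD thesis, UC Berkeley, 1980.

[12] P. Carstensen. *The Complexity of Some Problems in Parametric Linear and Combinatorial Programming*. PhD thesis, University of Michigan, 1983.

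[13] K. Mulmuley, P. Shah. A lower bound for the shortest path problem. JCSS, 2001.

[14] K. Gajjar, J. Radhakrishnan. Parametric shortest paths in planar graphs. FOCS, 2019.

[15] Polyhedral structures for parametric linear programs. arXiv:2612.23316.

[16] K. Murty. Computational complexity of parametric linear programming. Mathematical Programming, 1980.

[17] M. Telgarsky. Benefits of depth in neural networks. COLT, 2016.

[18] P. Bartlett, N. Harvey, C. Liaw, A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. JMLR, 2019.

[19] H. Furstenberg. Noncommuting random products. Trans. AMS, 1963.

[20] J. Kennedy, J. Yorke. Topological horseshoes. Trans. AMS, 2001.

[21] J. Matoušek. *Lectures on Discrete Geometry*. Springer, 2002.

[22] D. Haussler, N. Littlestone, M. Warmuth. Predicting {0,1}-functions on randomly drawn points. Information and Computation, 1994.

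[23] A. Ehrenfeucht, D. Haussler, M. Kearns, L. Valiant. A general lower bound on the number of examples needed for learning. Information and Computation, 1989.

[24] S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. ESAIM: Probability and Statistics, 2005.

[25] C. Bennett. Time/space trade-offs for reversible computation. SIAM J. Computing, 1989.

[26] A. Ng, D. Harada, S. Russell. Policy invariance under reward transformations. ICML, 1999.

## A Proofs of the Upper Bounds

### A.1 Proof of Lemma 4.2

Let the labellings be $f_1,\dots,f_m$. Choose a finite set $\Theta$ on which all their joint values occur. Put $C_{j,y}=\operatorname{conv}\{\theta\in\Theta:f_j(\theta)=y\}$. This set is compact, and $f_j=y$ on it.

Given a joint value $(y_1,\dots,y_m)$, let $z$ be the lexicographically least point of $\bigcap_jC_{j,y_j}$. The set $Z$ of points lexicographically smaller than $z$ is convex and misses this intersection. By Helly's theorem, some $d+1$ of the sets $Z,C_{1,y_1},\dots,C_{m,y_m}$ have empty intersection. One of them is $Z$, since the others all contain $z$.

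So $z$ is the least point of $\bigcap_{j\in J}C_{j,y_j}$ for some $J$ of size $d$. The pair $(J,(y_j)_{j\in J})$ determines $z$, and hence every $y_j=f_j(z)$. There are at most $\binom mdn$ such pairs. ∎

### A.2 Proof of Theorem 4.3

*General dynamics.* Let $f_{t,s}(\theta)$ list the first optimal action at every stage-state pair reachable from $(t,s)$ under any actions, including $(t,s)$ itself.

This is a convex labelling. Take two parameters with the same label and argue backward over the reachable pairs. If the next-stage values are affine on the segment between the parameters, so are the current action values. The strict and weak inequalities that define the first maximizer hold at both ends, and hence throughout. So the current value is affine as well.

Let $n_t$ be the largest number of joint values of $d$ stage-$t$ labels, with repetitions allowed, and let $n_{H+1}=1$. Such labels are determined by $d$ actions and at most $dB(1)$ labels of stage $t+1$. By Lemma 4.2,

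$$n_t\le|A|^d\binom{dB(1)}d\,n_{t+1}\le\big(e|A|B(1)\big)^dn_{t+1}.$$

Another application gives $\Gamma(N)\le\binom Ndn_1$, which proves the first bound.

*Deterministic dynamics.* Given two stage-state pairs joined by a path, label $\theta$ by the lexicographically first action sequence of greatest reward between them. This is the first maximizer of finitely many linear forms, so it is a convex labelling. Let $m_j$ be the largest number of joint values of $d$ such labels with lengths at most $2^j$. Then $m_0\le|A|^d$.

Split a selected path of length at most $2^{j+1}$ into two parts of length at most $2^j$. Each part is the selected path between its own endpoints, since otherwise replacing it would give a better or lexicographically earlier path. For $d$ paths there are at most $B(2^j)^d$ choices of midpoints. For each choice, the $2d$ parts take at most $\binom{2d}dm_j$ joint values, by Lemma 4.2. Hence $m_{j+1}\le(4B(2^j))^dm_j$.

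Finally, the lexicographically first optimal $H$-step sequence from $s$ is a convex labelling whose first entry is $\pi_{\theta,H}(s)$. Fixing endpoints shows that $d$ of these labels take at most $B(H)^dm_{\lceil\log H\rceil}$ joint values. Apply Lemma 4.2 once more. ∎

## B Proofs of the Lower Bounds

To *forbid* an action means to give it a large negative reward. Each construction uses a bounded set of parameters, so every sufficiently large penalty makes forbidden actions strictly suboptimal.

### B.1 Proof of Lemma 4.4

Take distinct states $s_1,\dots,s_d$. At stage 1, let feature $j$ equal $1$ at $(s_j,a)$ and $-1$ at $(s_j,b)$. Let it vanish elsewhere. The parameters $\theta\in\{\pm1\}^d$ shatter these states.

For the second claim, pad the probes with zero rewards to length $H$. Place $d-1$ groups of translated copies of the $m$ probes, with all start states more than $2RH$ apart. Keep each probe's rewards only within distance $RH$ of its start. Feature $0$ holds all the terms $r^0_t$ and forbids the actions other than $a,b$. For $1\le j\le d-1$, feature $j$ holds the terms $r^1_t$ of group $j$. The parameters $(1,\lambda_1,\dots,\lambda_{d-1})$ shatter the start states. ∎

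### B.2 Proof of Lemma 4.5

Choose $a,b$ with different steps, and put $n=2^m$ and $T=4^m$. Starting from the origin, the state at stage $t\le T$ determines the number $x\in\{0,\dots,t-1\}$ of earlier uses of $b$. Encode $a,b$ as $y=0,1$, and use stage rewards of the form $y(\alpha\lambda-\beta+cx)$.

Suppose the next-stage value is $px$ plus a constant. The advantage of $b$ is then $p+\alpha\lambda-\beta+cx$. If

$$|p+\alpha\lambda-\beta|>|c|T, \tag{4}$$

the optimal $y$ is the same for all $x$, and the current value is $(p+cy)x$ plus a constant. Read backward in time, the stage executes the instruction

> if $p+\alpha\lambda-\beta>0$, add $c$ to $p$.

A program is *valid* on an input if (4) holds at every instruction.

Restrict $\lambda$ to the values $\sum_{i=1}^mj_in^{-i}+\frac12n^{-m}$ with digits $j_i\in\{0,\dots,n-1\}$. Write $\lambda_i=\sum_{l\le i}j_ln^{-l}$. For an integer $j$, the number $\lambda-\lambda_{i-1}-jn^{-i}$ has absolute value at least $\frac12n^{-m}$, and it is positive exactly when $j\le j_i$.

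**Claim.** Let $1\le i\le m$, $c\in\mathbb R$ and $p_{\max}\ge0$. Let $\chi:\{0,\dots,n-1\}\to\mathbb R$ have $\chi(0)=0$. There is a program of length $(n-1)(2^i-1)$ that, for all digits and all initial $|p|\le p_{\max}$, is valid and adds $c\lambda_{i-1}+\chi(j_i)$ to $p$.

Taking $\chi(j)=cjn^{-i}$ gives a program that adds $c\lambda_i$. The empty program adds $c\lambda_0=0$. By induction, we may therefore add any multiple of $\lambda_{i-1}$, for any given bound on the register. We follow the compute-and-uncompute pattern of [25]. Choose $K$ with $\frac12Kn^{-m}>p_{\max}+(2T+1)\|\chi\|_\infty$, and run these steps:

1. Add $-K\lambda_{i-1}$.
2. For $j=1,\dots,n-1$: if $p+K\lambda-Kjn^{-i}>0$, add $\chi(j)-\chi(j-1)$.
3. Add $(K+c)\lambda_{i-1}$, using the register bound $p_{\max}+K+\|\chi\|_\infty$.

Let $p_0$ be the initial value. By induction on $j$, the quantity in test $j$ is

$$K(\lambda-\lambda_{i-1}-jn^{-i})+p_0+\chi(\min\{j-1,j_i\}).$$

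So the test is valid, and it succeeds exactly when $j\le j_i$. Step 2 thus adds $\chi(j_i)$. The total length is $2(n-1)(2^{i-1}-1)+(n-1)=(n-1)(2^i-1)$. This proves the claim.

For $i,l\in\{1,\dots,m\}$, take $c=0$ and let $\chi(j)$ be bit $l$ of $j$. Run the program from the terminal value $p=0$. Precede these stages by a first stage with reward $-y/2$. Its unique optimal action is $b$ if bit $l$ of $j_i$ is $1$, and $a$ otherwise. These $m^2$ probes are independent, and their lengths are at most $(2^m-1)^2+1\le T$. ∎

### B.3 Proof of Lemma 4.6

*A folding map.* Define $\ell(u)=(Pu)(x,b)-(Pu)(x,a)$, a linear functional on $W$. With $e_x$ the indicator of $x$, we have $M_xu=Mu+\ell(u)e_x$. By (1), $\ell(v)\ne0$. Rescale $v$ and $w$ inversely so that $\ell(v)=1$.

Writing $t^+=\max\{t,0\}$, put

$$F(u)=Mu+\ell(u)^+e_x.$$

This is one Bellman step with zero reward, in which $b$ is forbidden outside $x$. It is Lipschitz and positively homogeneous.

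The function $g(t)=w(F(tv))$ has $g(0)=0$. By (1), $g(1)=w(M_xv)$ and $g(-1)=-w(Mv)$ have a common sign $\tau\in\{\pm1\}$. Multiply $w$ by a positive constant so that $|g(\pm1)|\ge6$. Fix a norm on $W$. Choose $\eta>0$ so small that $|w(F(u))-g(\ell(u))|\le1$ on the compact set

$$\mathcal B=\{u:\ |\ell(u)|\le1,\ \|u-\ell(u)v\|\le\eta\}.$$

The map $T_\infty(u)=(w(F(u))-3\tau)v$ takes values in $\mathbb Rv$. On $\mathcal B$, the quantity $\tau\ell(T_\infty u)$ is at least $2$ when $\ell(u)=\pm1$, and at most $-2$ when $\ell(u)=0$.

By the definition of $\mathcal G$, we can approximate $u\mapsto w(u)v$ by $cU$, where $c>0$ and $U$ is a product of rule matrices. Take the approximation so close that $T(u)=cUF(u)-3\tau v$ satisfies, on $\mathcal B$,

$$\tau\ell(Tu)>1\ \text{ if }\ell(u)=\pm1,\qquad\tau\ell(Tu)<-1\ \text{ if }\ell(u)=0, \tag{5}$$

$$\|Tu-\ell(Tu)v\|\le\eta. \tag{6}$$

*All sign patterns occur.* A *crossing* is a continuous map $p$ from a compact interval into $\mathcal B$ such that $\ell\circ p$ attains both $-1$ and $1$. Take a crossing and a sign $\sigma$. There is a subinterval on which $\sigma\ell(p)\ge0$, with $\ell(p)=0$ at one end and $\ell(p)=\sigma$ at the other.

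By (5), $\ell(Tp)$ passes from one side of $[-1,1]$ to the other on this subinterval. So on a smaller compact interval it stays in $[-1,1]$ and attains both endpoints. There $T\circ p$ is a crossing by (6), and $\sigma\ell(p)>0$ by (5).

Iterate this from the crossing $p(\lambda)=\lambda v$ on $[-1,1]$. For any signs $\sigma_0,\dots,\sigma_{m-1}$, we obtain $\lambda\in[-1,1]$ with

$$\sigma_i\,\ell\big(T^i(\lambda v)\big)>0\qquad(0\le i<m). \tag{7}$$

*Realization by rewards.* Represent $v$ by a function on $X$, and let $U$ have $L-1$ factors. Build probe $i$ backward in time. Its last stage pays the state reward $\lambda v$. Next come blocks $j=1,\dots,i$, each of $L$ stages. Block $j$ applies $F$, and then applies the factors of $U$ by forcing their rules. Its earliest stage also pays the state reward $-3\tau c^{-j}v$.

Modulo constants, the value after $j$ blocks is

$$u_j=UF(u_{j-1})-3\tau c^{-j}v=c^{-j}T^j(\lambda v),$$

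by the homogeneity of $F$. Add a first stage with zero reward, and start at $x$. The advantage of $b$ is $\ell(u_i)$, so the probes are independent by (7). Their lengths are at most $(m-1)L+2\le(L+1)m$. ∎

### B.4 Proof of Lemma 4.7

Choose $a$ such that $\mu_a$ is not a point mass, and $b$ with $\mu_b\ne\mu_a$. Choose a homomorphism $\mathbb Z^k\to\mathbb Z$ that is injective on the union of their supports. The image laws $\mu,\nu$ are distinct, and $\mu$ is not a point mass. We reduce modulo a large prime $n$.

*Step 1: a dominant plane.* Let $q$ be the greatest common divisor of the differences between support points of $\mu$, and put

$$f(\omega)=\sum_{z,z'}\mu(z)\mu(z')\cos\big(\omega(z-z')/q\big).$$

This function is even and $2\pi$-periodic, with $f(0)=1$. It is strictly decreasing just to the right of $0$, and less than $1$ on $(0,\pi]$. So for large $n$, the maximum of $f(2\pi j/n)$ over $j\not\equiv0 \pmod n$ is attained only at $j\equiv\pm1$, and is at least $1/4$.

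The nonconstant characters of $\mathbb Z_n$ diagonalize $M$ on the complexification of $W$. The eigenvalue of character $j$ has squared modulus $f(2\pi qj/n)$. Take a large prime $n>\max\{q,16\}$, choose $j_0$ with $qj_0\equiv1 \pmod n$, and set

$$\xi=e^{2\pi ij_0/n},\qquad\alpha=\sum_z\mu(z)\xi^z,\qquad\beta=\sum_z\nu(z)\xi^z.$$

Then $|\alpha|\ge1/2$, and all nonconstant characters other than $\pm j_0$ have eigenvalues of strictly smaller modulus. The nonzero Laurent polynomial with coefficients $\nu-\mu$ has finitely many roots, and $\xi$ has order $n$. So $\beta\ne\alpha$ for all large primes $n$.

Identify $\zeta\in\mathbb C$ with the function $x\mapsto\operatorname{Re}(\zeta\xi^x)$. The Fourier projection of $W$ onto this plane is $\Lambda u=\frac2n\sum_xu(x)\xi^{-x}$. On the plane, $M$ acts as multiplication by $\alpha$. Hence

$$(M/|\alpha|)^j-(\alpha/|\alpha|)^j\Lambda\longrightarrow0.$$

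Take a sequence $j\to\infty$ along which $(\alpha/|\alpha|)^j\to1$. The exponents $j$ and $j-1$ show that $\Lambda$ and $\alpha^{-1}\Lambda$ belong to $\mathcal G$.

Therefore $\mathcal G$ contains $\alpha^{-1}\Lambda M_x\Lambda=G_x\Lambda$, where

$$G_x\zeta=\zeta+\frac{2\xi^{-x}}{n\alpha}\operatorname{Re}\big((\beta-\alpha)\xi^x\zeta\big)=(1+c_1)\zeta+c_2\,\xi^{-2x}\bar\zeta. \tag{8}$$

Here $c_1=(\beta-\alpha)/(n\alpha)$ and $c_2=\overline{(\beta-\alpha)}/(n\alpha)$. Their common modulus $\eta$ satisfies $0<\eta\le4/n<1/4$.

*Step 2: a rank-one map.* As a real linear map, $G_x$ has determinant $|1+c_1|^2-\eta^2>0$. Let $\tilde G_x$ be its positive multiple with determinant $1$. If $O$ denotes multiplication by $\xi$, then $\tilde G_x=O^{-x}\tilde G_0O^x$.

Suppose the semigroup generated by $\tilde G_0$ and $O$ were bounded. Its closure would be a compact subsemigroup of $SL_2(\mathbb R)$, hence a compact group, and would preserve an inner product. Since $O$ is a rotation of order $n\ge3$, that inner product would be a multiple of the standard one. Then $\tilde G_0$ would be a rotation, and hence complex linear. This contradicts $c_2\ne0$.

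Every word in $\tilde G_0$ and $O$ is a product of maps $\tilde G_x$ times a power of $O$. So the products of the $\tilde G_x$ are unbounded. Take a sequence of them with norms tending to infinity, divide by the norms, and pass to a convergent subsequence. The limit has norm $1$ and determinant $0$. Thus $\mathcal G$ contains a map $u\mapsto w_0(\Lambda u)v_0$, where $v_0\in\mathbb C\setminus\{0\}$ and $w_0$ is a nonzero real linear functional on $\mathbb C$.

*Step 3: a strict change of sign.* Let $\zeta\ne0$. By (8), and since $n$ is odd, the ratios $G_x\zeta/\zeta$ are the vertices of a regular $n$-gon on the circle with center $1+c_1$ and radius $\eta$. They have positive real part and modulus less than $2$.

Suppose $\operatorname{Im}c_1\ge0$. The other case is the same with the orientation reversed. At least $\lfloor n/3\rfloor\ge3$ vertices have imaginary part at least $\eta/2$, and hence argument in $[\eta/4,\pi/2)$. A line meets a circle at most twice. So one of these vertices has $w_0(G_x\zeta)\ne0$.

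Starting from $v_0$, make this choice repeatedly to obtain $v_{j+1}=G_{x_j}v_j$. Then $w_0(v_j)\ne0$ for all $j\ge1$. The arguments of the $v_j$ increase without bound in steps smaller than $\pi/2$, so the sequence visits both sides of the line $\ker w_0$ infinitely often. Hence, for some $j\ge1$,

$$w_0(v_j)\,w_0(G_{x_j}v_j)<0.$$

Put $v=v_j$, $x=x_j$ and $w(u)=w_0(\alpha^{-1}\Lambda u)$. The map $u\mapsto w(u)v$ is obtained by applying $\alpha^{-1}\Lambda$, then the map of Step 2, and then $G_{x_0}\Lambda,\dots,G_{x_{j-1}}\Lambda$. It therefore lies in $\mathcal G$. Finally, $w(Mv)=w_0(v)$ and $w(M_xv)=w_0(G_xv)$, which gives (1). ∎

## C Proofs for Section 5

### C.1 Proof of Theorem 5.1

*Claim 1.* For large $H$, the probe construction of Appendix B.1 shatters $m\ge\max\{2,c\,d\kappa(H)\}$ distant states, using actions with $\mu_a\ne\mu_b$. Duplicate it far away. State $i$ now has twins $s_i^a$ and $s_i^b$ with identical surroundings, so every policy in $\Pi_H$ takes the same action at both.

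Next apply reward shaping [26]. For a finitely supported $\Phi$, add $P\Phi$ to feature $0$ at stage 1, and subtract $\Phi$ from it at stage 2. At horizon $H\ge2$, this leaves $Q_1$ unchanged for every $\theta$. Since $\mu_a\ne\mu_b$, we can prescribe $P\Phi(s,a)-P\Phi(s,b)$ freely at each start state. Choose $\Phi$, and then increase the common penalty on the other actions, so that the one-step policy for $\theta=(1,0,\dots,0)$ takes $a$ at every $s_i^a$ and $b$ at every $s_i^b$.

For $\sigma\in\{a,b\}^m$, take an expert that realizes $\sigma$, and put the masses used in (3) on the states $s_i^{\sigma_i}$. The one-step policy above has error zero on each of these problems.

Now draw $\sigma$ uniformly. If index $i$ is not sampled, $\sigma_i$ is independent of the data. A learner with output in $\Pi_H$ takes one action at both twins, so it errs at $s_i^{\sigma_i}$ with probability at least $1/2$. Thus (3) applies.

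*Claim 2.* Take a set of $D(d,H)$ states shattered with actions $a,b$, and let $\rho$ be uniform on it. Add the feature $\mathbf 1\{t=1,\text{ action}=a\}$, and let this feature be the true reward. The problem is easy at horizon one, and every action other than $a$ loses value $1$. The original features give a policy that takes $a$ at the sampled states and $b$ at the other shattered states. Its error is at least $1/2$ when $N\le D(d,H)/2$. ∎

### C.2 Proof of Theorem 5.2

The upper bounds follow from Theorem 4.3 with $|A|=9$ and $B(\ell)=(2\ell+1)^2$. For the lower bounds, use $a=(1,0)$ and $b=(1,1)$, and forbid the other actions. The placement in Appendix B.1 preserves stationarity.

*Claim 1.* Without slip, the column determines the stage. Write the stage-$t$ rewards of each probe of Lemma 4.5 in the corresponding column, divided by $\gamma^{t-1}$.

*Claim 2.* Put $\alpha=1-\varepsilon$, $\beta=\varepsilon/9$ and $m=H-1$. Then $\alpha>\beta>0$. Call a cell even or odd according to its row. In even cells of column $x\in\{0,\dots,m-1\}$, give $a$ the reward $-\gamma\alpha c_x$ and $b$ the reward $0$, where $c_x>0$ is chosen below. In all other cells allow only $a$, with reward $0$.

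For $0\le i<m$, probe $i$ starts at $(i,0)$. It has the additional reward $\lambda/(\gamma(\alpha-\beta))^i$ in the even cells of column $m+i$. At stage $t$, call column $i+t-1$ the *front*. A trajectory that falls behind the front cannot collect the additional reward. All other rewards are nonpositive, and every cell it can visit has an action with reward zero. So the value behind the front is zero.

Let $p_x$ and $q_x$ be the front values of the even and odd cells of column $x$, and put $f_x=p_x-q_x$. For $i\le x<m$,

$$p_x=\gamma\alpha\max\{p_{x+1}-c_x,\ q_{x+1}\}+\gamma\beta(p_{x+1}+2q_{x+1}),$$

$$q_x=\gamma\alpha\,q_{x+1}+\gamma\beta(2p_{x+1}+q_{x+1}).$$

Hence $f_x=g_x(f_{x+1})$, where

$$g_x(t)=\gamma\alpha(t-c_x)^+-\gamma\beta t.$$

For $m\le x<m+i$, we similarly have $f_x=\gamma(\alpha-\beta)f_{x+1}$. So $f_m=\lambda$ in every probe. The optimal action in an even front cell of column $x<m$ is $a$ if $f_{x+1}>c_x$, and $b$ if $f_{x+1}<c_x$.

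Since $\alpha>\beta>0$, every number above $-\gamma\beta c_x$ has a preimage under $g_x$ strictly on each side of $c_x$. Start from $f_0=0$. Given the at most $2^x$ values of $f_x$ constructed so far, choose $c_x$ so large that all of them exceed $-\gamma\beta c_x$. Take both preimages of each as the values of $f_{x+1}$. The resulting values $\lambda=f_m$ realize all $2^m$ action patterns, so the probes are independent.

*Claim 3.* Let $\rho$ be uniform on the $n=(d-1)(H-1)$ start states, and draw their labels uniformly. An expert action depends on the labels only in an even front cell with two allowed actions, where it reveals exactly one label. Given the actions, the transition probabilities do not depend on the labels. So unrevealed labels remain uniform given the data.

Each step leaves the front, permanently, with probability $2\varepsilon/3$. A trajectory therefore reveals at most $3/(2\varepsilon)$ labels in expectation. The expected error is at least $\frac12\big(1-3N/(2\varepsilon n)\big)\ge\frac14$. ∎

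### C.3 Proof of Theorem 5.3

For $\varepsilon=0$, use the probes from Theorem 5.2(1) with $H$ large. Start them in one column and far apart, with zero rewards for $a,b$ beyond their last columns. Their infinite-horizon values equal their finite-horizon values.

For $\varepsilon>0$, use a single copy of the layout from Theorem 5.2(2), with thresholds $c_0,\dots,c_{m-1}$ to be chosen. Put the additional reward $\lambda$ in the even cells of column $m$. The optimal value over allowed actions is bounded and depends only on the column and the row parity. Its even-minus-odd difference satisfies

$$f_x=\lambda\mathbf 1\{x=m\}+\gamma\alpha\,\psi_x(f_{x+1})-\gamma\beta(f_{x-1}+f_x+f_{x+1}), \tag{9}$$

where $\psi_x(t)=(t-c_x)^+$ for $0\le x<m$, and $\psi_x(t)=t$ otherwise. The right side is a contraction on bounded sequences, with modulus at most $\gamma(\alpha+3\beta)<1$. So (9) has exactly one bounded solution for each $\lambda$.

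We construct a solution for each action pattern. Set $f_x=0$ for $x\le0$, which satisfies (9) for $x<0$. For $0\le x<m$, equation (9) reads

$$g_x(f_{x+1})=(1+\gamma\beta)f_x+\gamma\beta f_{x-1}.$$

As before, one sufficiently large $c_x$ lets us choose $f_{x+1}$ strictly on either side of $c_x$, for all of the finitely many earlier choices. Given $f_m$, the equations for $x>m$ have a bounded solution, by the same contraction on the half-line. The equation at $x=m$ then defines $\lambda$.

By uniqueness, the constructed sequence is the true value difference for that $\lambda$. Thus every pattern in $\{a,b\}^m$ is optimal at the states $(0,0),\dots,(m-1,0)$ for some $\lambda$. The reward is affine in $\lambda$, so two features suffice. ∎
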